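# On Randomized Kaczmarz-type Methods for Doubly Noisy Linear Systems When the Noise Changes the Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise in a rank-deficient matrix usually raises its rank. The known convergence horizons of Kaczmarz-type methods for doubly noisy linear systems then fail to vanish with the noise. We ask whether these methods still recover the smallest norm least squares solution of the noiseless system. For the randomized extended Kaczmarz (REK) and double block Kaczmarz (RDBK) methods, we prove a mean square bound that does not involve the smallest singular value of the noisy matrix. For REK, its noise terms are sharp up to an absolute constant. If the blocks have full rank and the noise level is $\delta$, both methods have the optimal error $O(\delta)$ from about $\log(1/\delta)$ to about $1/\delta$ iterations. On a generic rank-deficient inconsistent problem they leave the solution at the time scale $\delta^{-3/2}$, along a direction that we compute. On such problems the randomized Kaczmarz (RK) method does not converge, and, for rank at least two, every average of its iterates has a bias at least of order $\delta\log(1/\delta)$.

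## 1. Introduction

Let

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad \operatorname{rank}A=r\ge1, \tag{1.1}$$

be a possibly inconsistent linear system, with smallest norm least squares solution $x_{LS}=A^\dagger b$. Suppose that only the *doubly noisy* system

$$\tilde Ax=\tilde b,\qquad \tilde A=A+E,\quad \tilde b=b+f, \tag{1.2}$$

is available.

We study four methods applied to (1.2). Partition the row indices into blocks $\tau$ and the column indices into blocks $\nu$, with submatrices $\tilde A_\tau$ and $\tilde A_\nu$. At step $k$, blocks $\tau_k$ and $\nu_k$ are drawn independently, with probabilities $p_\tau=\|\tilde A_\tau\|_F^2/\|\tilde A\|_F^2$ and $p_\nu=\|\tilde A_\nu\|_F^2/\|\tilde A\|_F^2$. Throughout, $x_0=0$ and $z_0=\tilde b$. The randomized block Kaczmarz (RBK) method [13] is

$$x_k=x_{k-1}+\tilde A_{\tau_k}^\dagger(\tilde b-\tilde Ax_{k-1})_{\tau_k}, \tag{1.3}$$

and the RDBK method [14] is

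$$z_k=z_{k-1}-\tilde A_{\nu_k}\tilde A_{\nu_k}^\dagger z_{k-1},\qquad x_k=x_{k-1}+\tilde A_{\tau_k}^\dagger(\tilde b-z_k-\tilde Ax_{k-1})_{\tau_k}. \tag{1.4}$$

With blocks of size one, (1.3) is RK [16] and (1.4) is REK [22] in the form used in [5]. The original REK has $z_{k-1}$ in the row step, which only delays the law of the iterates by one step.

The effect of noise in $b$ on RK was quantified by Needell [12] and by Zouzias and Freris [22]. Bergou et al. [1, 2] added noise in $A$. Gan and Wu [7] then bounded the distance to $x_{LS}$ for all four methods and for sketch-and-project. They concluded that RK and RBK are often preferable to their extended versions. Other recent work treats signal averaging for (1.2) [20] and rounding errors for invertible systems [4]. Semi-convergence and early stopping under noise in the right-hand side are studied in [9, 10, 11].

If $r<\min\{m,n\}$, Gaussian noise raises the rank almost surely. In that case the horizons in [1, 7] do not tend to zero with the noise; see Section 2. The cause is the discontinuity of $A\mapsto A^\dagger b$, a classical subject of regularization theory [17, 18]. A truncated singular value decomposition (SVD) cures it [8], but a Kaczmarz-type method computes no factorization and is not told the rank. This leads to our question.

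> *When the noise changes the rank, how close to $x_{LS}$ do the four methods come, and how long do they stay there?*

We have not found this question in the literature. Our contributions are as follows.

- We bound the mean square error of all four methods at every step, in terms of the smallest nonzero singular value of the *noiseless* matrix (Theorem 3.3). Under a mild condition on the noise in individual rows and columns, REK is optimal among all methods, up to an absolute constant, over a long range of iterations (Corollary 3.4).
- We show that the expected REK iterate obeys Wedin's perturbation bound without the hypothesis of equal ranks (Theorem 4.2). In general, no average of RK iterates does (Theorem 4.3). For rank-deficient inconsistent systems, the ranking of RK and REK suggested in [7] is therefore reversed.
- We determine when and in which direction REK and RDBK leave $x_{LS}$ (Theorem 5.1). This gives necessary and sufficient conditions on the stopping index.
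- We prove that each noise term in Corollary 3.4 is attained (Theorem 6.1).

Table 1 collects the notation. In Sections 3 and 6, $X\lesssim Y$ means $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

**Table 1.** Notation.

| Notation | Description |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$ | Euclidean or spectral norm, Frobenius norm |
| $\lVert X\rVert_{L^2}$ | $(\mathbb E\lVert X\rVert^2)^{1/2}$, with expectation over the sampled blocks |
| $\sigma_{\min}(M)$, $\mathcal R(M)$, $\mathcal N(M)$ | smallest nonzero singular value, range, null space |
| $\sigma$, $\hat\sigma$, $F$ | $\sigma_{\min}(A)$, $\ \sigma-\lVert E\rVert$, $\ \lVert\tilde A\rVert_F^2$ |
| $\rho$, $g$ | $b-Ax_{LS}$ and $f-Ex_{LS}$, so that $\tilde b-\tilde Ax_{LS}=\rho+g$ |
| $\tilde x_{LS}$ | $\tilde A^\dagger\tilde b$ |
| $N_0$, $L_0$ | $I-A^\dagger A$, $\ I-AA^\dagger$ |
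| $P_\tau$, $Q_\nu$ | $\tilde A_\tau^\dagger\tilde A_\tau$, $\ \tilde A_\nu\tilde A_\nu^\dagger$ |

Section 2 recalls the closest earlier results. Section 3 treats the mean square error, and Section 4 the norm of the expected error. Section 5 finds the admissible stopping indices. Section 6 gives an explicit example, which takes the place of numerical experiments.

## 2. Summary of existing bounds for doubly noisy linear systems

Our benchmark is the accuracy of $\tilde x_{LS}$ when the rank is preserved. We state it in a slightly weakened form.

**Theorem 2.1** ([19], [3, Theorem 1.4.6]). *If $\operatorname{rank}\tilde A=\operatorname{rank}A$ and $\|E\|<\sigma$, then*

$$\|\tilde x_{LS}-x_{LS}\|\le W:=\frac{2\|E\|\|x_{LS}\|+\|f\|}{\hat\sigma}+\frac{\|E\|\|\rho\|}{\hat\sigma^2}. \tag{2.1}$$

The next two results allow any ranks.

**Theorem 2.2** ([1, Theorem 3.1]). *If $\rho=0$ and $x_{LS}\in\mathcal R(\tilde A^\top)$, the RK iterates satisfy*

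$$\mathbb E\|x_k-x_{LS}\|^2\le\Big(1-\frac{\sigma_{\min}^2(\tilde A)}F\Big)^k\|x_{LS}\|^2+\frac{\|g\|^2}{\sigma_{\min}^2(\tilde A)}.$$

**Theorem 2.3** ([7, Section 4.1]). *With subscripts denoting orthogonal projections, both RK and REK satisfy*

$$\limsup_{k\to\infty}\|\mathbb Ex_k-x_{LS}\|\le\|(x_{LS}-\tilde x_{LS})_{\mathcal R(\tilde A^\top)}\|+\|(x_{LS})_{\mathcal N(\tilde A)}\|.$$

*Remark 2.4.* If the rank increases, then $\sigma_{\min}(\tilde A)\le\|E\|$. The horizon in Theorem 2.2 is then at least $\|g\|^2/\|E\|^2$, a ratio that does not change when the noise is scaled down.

The horizon in Theorem 2.3 can even diverge. In the example of Section 6, $x_{LS}=0$ while $\|\tilde x_{LS}\|\ge1/\|E\|$. The finite-step versions of Theorem 2.3 in [7] contain the divergent term with the factor $1-(1-\|\tilde A\|^2/F)^k$, so they show no benefit from early stopping.

## 3. The mean square error when the noise changes the rank

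Let $M$ range over the nonzero blocks of $\tilde A$ that the method uses, and set

$$\alpha=\min_M\frac{\|M\|_F^2}{F\|M\|^2},\qquad \beta=\max_M\frac{\|M\|_F^2}{F\sigma_{\min}^2(M)},\qquad \chi=\sqrt{\beta/\alpha},\qquad \lambda=\alpha\hat\sigma^2.$$

For RK and REK we have $\chi=1$ and $\lambda=\hat\sigma^2/F$. In this section we assume that $\hat\sigma>0$ and that a *noise level* $\eta$ is given with

$$\chi\|E\|_F\le\eta\hat\sigma,\qquad 0<\eta\le1/5. \tag{3.1}$$

It follows that $\beta\|E\|_F^2\le\lambda\eta^2$ and $\hat\sigma\ge5\sigma/6$.

We also need to know how far the noise tilts a single block:

$$\theta=\max\Big\{\max_\tau\|N_0P_\tau\|,\ \max_\nu\|L_0Q_\nu\|\Big\}\le1.$$

Since $P_\tau N_0=\tilde A_\tau^\dagger E_\tau N_0$, we have $\|N_0P_\tau\|\le\|E_\tau\|/\sigma_{\min}(\tilde A_\tau)$, and likewise for columns. So for REK, $\theta$ is at most the largest relative error of a row or column.

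Finally, for a given step $k$, put

$$s=\lambda k,\qquad q=\sqrt{1-\lambda},\qquad \Lambda=1+\theta\sqrt s+\eta s.$$

Let $G=\mathbb EP_{\tau_1}$ and $K=\mathbb EQ_{\nu_1}$. Let $N$ be the spectral projector of $G$ for its $n-r$ smallest eigenvalues, and let $\Pi=I-N$. Let $L$ be the spectral projector of $K$ for its $m-r$ smallest eigenvalues.

**Lemma 3.1.** *We have $\lambda\le1$ and*

$$\Pi G\succeq\lambda\Pi,\qquad \operatorname{tr}(NG)\le\lambda\eta^2,\qquad \|N-N_0\|\le\eta,\qquad \|NP_\tau\|\le\theta+\eta. \tag{3.2}$$

*For (1.4), the same holds with $K,L,L_0,Q_\nu$ in place of $G,N,N_0,P_\tau$, and $K\preceq\beta\tilde A\tilde A^\top$. Moreover, $\mathbb E\|\tilde A_{\tau_1}^\dagger y_{\tau_1}\|^2\le\beta\|y\|^2$ for every $y\in\mathbb R^m$.*

*Proof.* The SVD of a block gives $\alpha\tilde A_\tau^\top\tilde A_\tau\preceq p_\tau P_\tau\preceq\beta\tilde A_\tau^\top\tilde A_\tau$ and $p_\tau\|\tilde A_\tau^\dagger\|^2\le\beta$. The second inequality yields the last assertion. Summing the first over $\tau$ gives

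$$\alpha\tilde A^\top\tilde A\preceq G\preceq\beta\tilde A^\top\tilde A.$$

The $r$th singular value of $\tilde A$ is at least $\hat\sigma$. Hence $\Pi G\succeq\lambda\Pi$, and $\lambda\le1$ because $G\preceq I$.

By Ky Fan's principle,

$$\operatorname{tr}(NG)\le\operatorname{tr}(N_0G)\le\beta\|EN_0\|_F^2\le\lambda\eta^2.$$

For a unit vector $x\in\mathcal N(A)$ we have $\lambda\|\Pi x\|^2\le x^\top Gx\le\lambda\eta^2$, so $\|\Pi N_0\|\le\eta$. The projectors $N$ and $N_0$ have equal rank, so $\|N-N_0\|=\|\Pi N_0\|$; see [15, Section I.5]. The last inequality in (3.2) follows from the triangle inequality. The statements about columns follow by transposition. ∎

The next lemma is our main tool. The splitting of the error into two spectral parts, and the use of a trace to bound their interaction, are due to Jiao, Jin and Lu [11]. Their recursion for the second part has a growth factor above one and receives the full noise at each step. We remove the growth factor with a weighted energy, and we keep the small factor $\theta+\eta$ in front of the noise.

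**Lemma 3.2.** *Let $(\mathcal F_j)$ be a filtration. Let $P_j$ be an $\mathcal F_j$-measurable orthogonal projector that is independent of $\mathcal F_{j-1}$ and has mean $G$. Let $N=I-\Pi$ be a spectral projector of $G$ satisfying the first two inequalities in (3.2). Let $e_0$ be deterministic and*

$$e_j=(I-P_j)e_{j-1}+\xi_j,$$

*where $\xi_j\in\mathcal R(P_j)$ is $\mathcal F_j$-measurable. Suppose that, for some $a,h\ge0$ and all $1\le j\le k$,*

$$\|\xi_j\|_{L^2}\le\sqrt\lambda\,(aq^j+h),\qquad \|N\xi_j\|_{L^2}\le\sqrt\lambda\,\big(\eta aq^j+(\theta+\eta)h\big). \tag{3.3}$$

*Put $D=\|Ne_0\|+\eta(\|e_0\|+a)+\Lambda h$. Then, for $0\le j\le k$,*

$$\|Ne_j\|_{L^2}\lesssim D,\qquad \|\Pi e_j\|_{L^2}\le q^j\big(\|e_0\|+2a\sqrt{\lambda j}\big)+C(h+\eta D).$$

*Proof.* Write $P=P_j$, $\xi=\xi_j$, $e'=\Pi e_{j-1}$ and $e''=Ne_{j-1}$. We have $\Pi e_j=\Pi[(I-P)e'+(\xi-Pe'')]$, and the two terms in the bracket are orthogonal. Therefore

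$$\mathbb E\|\Pi e_j\|^2\le(1-\lambda)\mathbb E\|e'\|^2+2\mathbb E\|\xi\|^2+2\mathbb E\|Pe''\|^2. \tag{3.4}$$

Next, $Ne_j=e''+N(\xi-Pe'-Pe'')$. The inequality $\|x+y\|^2\le3\|x\|^2+\frac32\|y\|^2$ gives

$$\|N(\xi-Pe'-Pe'')\|^2\le6\|N\xi\|^2+6\|NPe'\|^2+\tfrac32\|Pe''\|^2.$$

Since $\xi=P\xi$, we obtain

$$\|Ne_j\|^2\le\|e''\|^2+2\langle Pe'',\xi\rangle-2\langle e'',Pe'\rangle-\tfrac12\|Pe''\|^2+6\|N\xi\|^2+6\|NPe'\|^2. \tag{3.5}$$

By independence, the identity $NG\Pi=0$ and the identity $\mathbb E\|NP\|_F^2=\operatorname{tr}(NG)$,

$$\mathbb E\langle e'',Pe'\rangle=0,\qquad \mathbb E\|NPe'\|^2\le\lambda\eta^2\mathbb E\|e'\|^2,\qquad \mathbb E\|Pe''\|^2\le\lambda\eta^2\mathbb E\|e''\|^2. \tag{3.6}$$

Define $V_j=\mathbb E\|Ne_j\|^2+6\eta^2\mathbb E\|\Pi e_j\|^2$. Add $6\eta^2$ times (3.4) to the expectation of (3.5), and use (3.6). The coefficient of $\mathbb E\|e'\|^2$ is $6\eta^2(1-\lambda)+6\lambda\eta^2=6\eta^2$. The coefficient of $\mathbb E\|Pe''\|^2$ is $12\eta^2-\frac12<0$. With the Cauchy–Schwarz inequality this gives

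$$V_j\le V_{j-1}+2\gamma_j\sqrt{V_{j-1}}+\zeta_j^2,$$

where

$$\gamma_j=\eta\sqrt\lambda\,\|\xi_j\|_{L^2},\qquad \zeta_j^2=6\|N\xi_j\|_{L^2}^2+12\eta^2\|\xi_j\|_{L^2}^2.$$

Thus $V_j\le(\sqrt{V_{j-1}}+\gamma_j)^2+\zeta_j^2$, and induction yields

$$\sqrt{V_j}\le\Big(V_0+\sum_{i\le j}\zeta_i^2\Big)^{1/2}+\sum_{i\le j}\gamma_i.$$

We have $\lambda\sum_{i\ge1}q^i\le2$ and $\lambda\sum_{i\ge1}q^{2i}\le1$. So (3.3) gives

$$\sum_{i\le k}\gamma_i\le2\eta a+\eta sh,\qquad \Big(\sum_{i\le k}\zeta_i^2\Big)^{1/2}\lesssim\eta a+(\theta+\eta)\sqrt s\,h.$$

As $\eta\sqrt s\le\Lambda$, the first assertion follows.

Inserting it, together with (3.3) and (3.6), into (3.4) gives

$$\mathbb E\|\Pi e_j\|^2\le q^2\,\mathbb E\|\Pi e_{j-1}\|^2+\lambda\big(4a^2q^{2j}+4h^2+C\eta^2D^2\big).$$

Iterating this inequality proves the second assertion. ∎

We can now state the main bound.

**Theorem 3.3.** *Assume (3.1), and let $k\ge1$. No condition is placed on the rank of $\tilde A$ or on the consistency of either system.*

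*(i) The REK and RDBK iterates satisfy*

$$\|x_k-x_{LS}\|_{L^2}\lesssim\frac\chi\sigma\Big[\sqrt{1+s}\,q^k\|Ax_{LS}\|+\Lambda\big(\eta\|Ax_{LS}\|+\|f\|\big)+\eta\Lambda^2\|\rho\|\Big].$$

*(ii) The RK and RBK iterates satisfy*

$$\|x_k-x_{LS}\|_{L^2}\lesssim(q^k+\eta)\|x_{LS}\|+\frac\chi\sigma\Lambda\|\rho+g\|.$$

*If every row block of $\tilde A$ has full row rank, they also satisfy $\|x_k-x_{LS}\|_{L^2}\ge\sqrt\alpha\,\|\rho+g\|$.*

*Proof.* (i) Put $B=\eta\|Ax_{LS}\|+\|f\|+\eta\Lambda\|\rho\|$. We apply Lemma 3.2 twice.

*The column iteration.* The vectors $u_j=z_j-\rho$ satisfy

$$u_j=(I-Q_{\nu_j})u_{j-1}-Q_{\nu_j}\rho,\qquad u_0=Ax_{LS}+f.$$

Since $A^\top\rho=0$, Lemma 3.1 gives

$$\mathbb E\|Q_{\nu_j}\rho\|^2=\rho^\top K\rho\le\beta\|E^\top\rho\|^2\le\lambda\eta^2\|\rho\|^2.$$

It also gives $\|LQ_{\nu_j}\rho\|\le(\theta+\eta)\|Q_{\nu_j}\rho\|$ and $\|Lu_0\|\le\eta\|Ax_{LS}\|+\|f\|$. So Lemma 3.2 applies to $K$ and $L$, with $a=0$, $h=\eta\|\rho\|$ and $D\lesssim B$. It yields $\|Lu_j\|_{L^2}\lesssim B$ for $j\le k$. Using also $\|L-L_0\|\le\eta$, we get

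$$\|u_j\|_{L^2}\le q^j\|Ax_{LS}\|+CB,\qquad \|L_0u_j\|_{L^2}\lesssim B. \tag{3.7}$$

*The row iteration.* Let $\mathcal F_j$ be generated by all the column draws and by $\tau_1,\dots,\tau_j$. The errors $e_j=x_j-x_{LS}$ satisfy

$$e_j=(I-P_{\tau_j})e_{j-1}+\xi_j,\qquad \xi_j=\tilde A_{\tau_j}^\dagger(y_j)_{\tau_j},\qquad y_j=\tilde b-z_j-\tilde Ax_{LS}=g-u_j. \tag{3.8}$$

Note that $\|g\|\le B$ and $\sqrt\beta=\sqrt\lambda\,\chi/\hat\sigma$. By Lemma 3.1 and (3.7),

$$\|\xi_j\|_{L^2}\le\sqrt\beta\,\|y_j\|_{L^2}\lesssim\sqrt\lambda\,\frac\chi\sigma\big(q^j\|Ax_{LS}\|+B\big).$$

To bound $N\xi_j$, put $d_j=-A^\dagger u_j$ and write

$$y_j=\tilde Ad_j+y_j',\qquad y_j'=g-L_0u_j-Ed_j.$$

Since $\|Ed_j\|\le\eta\|u_j\|$, (3.7) gives $\|y_j'\|_{L^2}\lesssim B$. Now $\xi_j=P_{\tau_j}d_j+\tilde A_{\tau_j}^\dagger(y_j')_{\tau_j}$, and $\tau_j$ is independent of $d_j$ and $y_j'$. We use the trace bound in (3.2) for the first term and $\|NP_\tau\|\le\theta+\eta$ for the second:

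$$\|N\xi_j\|_{L^2}\le\sqrt\lambda\,\eta\|d_j\|_{L^2}+(\theta+\eta)\sqrt\beta\,\|y_j'\|_{L^2}\lesssim\sqrt\lambda\,\frac\chi\sigma\big(\eta q^j\|Ax_{LS}\|+(\theta+\eta)B\big).$$

Thus (3.3) holds with

$$a=C\chi\|Ax_{LS}\|/\sigma,\qquad h=C\chi B/\sigma, \tag{3.9}$$

for an absolute constant $C\ge1$. Here $\|e_0\|\le a$, $\|Ne_0\|\le\eta a$ and $\eta a\le h$, so $D\lesssim\Lambda h$. Lemma 3.2 gives

$$\|Ne_k\|_{L^2}\lesssim\Lambda h,\qquad \|\Pi e_k\|_{L^2}\lesssim\sqrt{1+s}\,q^ka+(1+\eta\Lambda)h, \tag{3.10}$$

which proves (i).

(ii) The errors obey the recursion in (3.8) with $y_j=\rho+g$. Lemma 3.2, with $a=0$ and $h=\chi\|\rho+g\|/\hat\sigma$, gives the upper bound. For the lower bound, $\|e_k\|\ge\|\xi_k\|$ by orthogonality. Full row rank gives $p_\tau\|\tilde A_\tau^\dagger y_\tau\|^2\ge\alpha\|y_\tau\|^2$, and we sum over $\tau$. ∎

**Corollary 3.4.** *Assume (3.1) and $\|f\|\le\eta\|b\|$. Then REK and RDBK satisfy*

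$$\|x_k-x_{LS}\|_{L^2}\lesssim\frac{\chi\|b\|}\sigma\big(e^{-s/3}+\eta+\eta\theta^2s+\eta^3s^2\big). \tag{3.11}$$

*In particular, if $\theta^2\le\eta$, then*

$$\|x_k-x_{LS}\|_{L^2}\lesssim\frac{\chi\eta\|b\|}\sigma\qquad\text{whenever}\qquad 3\log\frac1\eta\le\lambda k\le\frac1\eta. \tag{3.12}$$

*Proof.* In Theorem 3.3(i), use $\sqrt{1+s}\,q^k\lesssim e^{-s/3}$ and $\Lambda\le\Lambda^2\le3(1+\theta^2s+\eta^2s^2)$. Both $\|Ax_{LS}\|$ and $\|\rho\|$ are at most $\|b\|$. ∎

*Remark 3.5.* We record four consequences.

(a) For REK, the bound (3.12) is optimal among all methods, for every $A$. Let $u$ be a unit left singular vector of $A$ for $\sigma$. The data $(A,\tilde b)$ are compatible with both right-hand sides $\tilde b\pm\frac12\eta\|\tilde b\|u$, whose solutions are $\eta\|\tilde b\|/\sigma$ apart. Any method errs by at least half of this for one of them.

(b) Fix $b\ne0$ and a matrix $A$ with no zero row or column. Let $\delta\to0$ bound the relative errors $\|E\|_F/\|A\|_F$ and $\|f\|/\|b\|$. Then $\theta=O(\delta)$, and $\eta$ can be taken proportional to $\delta$. So REK has error $O(\delta)$ at every step from $\log^2(1/\delta)$ to $1/\delta$. The user needs neither $r$ nor $\sigma$, and only a rough idea of $\delta$.

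(c) The algorithm never sees $(A,b)$. We may therefore take $b=\tilde b$ and let $A$ be any truncated SVD of $\tilde A$ that satisfies (3.1). The corollary then bounds the distance from the iterates to the truncated SVD solution.

(d) Some dependence on the conditioning of the blocks is necessary. With one row block and one column block, RDBK returns $\tilde x_{LS}$ after one step.

## 4. The norm of the expected error

The comparison of RK and REK in [7] is made in terms of $\|\mathbb Ex_k-x_{LS}\|$. This measure ignores fluctuations, so the lower bound of Theorem 3.3(ii) does not apply to it. We show that it also separates the two methods. In this section $G=\tilde A^\top\tilde A/F$ and $\lambda=\hat\sigma^2/F$.

### 4.1. Wedin's bound for the expected REK iterate

The following formulas are known; see [21, Theorem 2] and the proofs in [7, Section 4.1].

**Lemma 4.1.** *We have $\mathbb Ex_k=\psi_k(G)\tilde x_{LS}$ for RK and $\mathbb Ex_k=\phi_k(G)\tilde x_{LS}$ for REK, where*

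$$\psi_k(t)=1-(1-t)^k,\qquad \phi_k(t)=1-(1+kt)(1-t)^k.$$

*Proof.* Recall that $\tilde A^\top\tilde b/F=G\tilde x_{LS}$. For RK, $\mathbb Ex_k=(I-G)\mathbb Ex_{k-1}+G\tilde x_{LS}$. For REK, $\tilde A^\top\mathbb Ez_k=(I-G)^k\tilde A^\top\tilde b$, so the last term becomes $\psi_k(G)G\tilde x_{LS}$. Both formulas follow by induction. ∎

Observe that $\phi_k(t)$ is the probability of at least two successes in $k+1$ independent trials with success probability $t$. Hence it increases with $k$ and with $t$, and for $k\ge1$,

$$\binom{k+1}2t^2(1-t)^{k-1}\le\phi_k(t)\le\min\{1,k^2t^2\}. \tag{4.1}$$

So $\phi_k$ has a double zero at the origin, while $\psi_k$ has a simple one. Spectral filters are a standard tool for problems with a perturbed operator [8, 18]. Here the column step supplies the extra zero, which suppresses the singular values created by the noise.

For any function $\phi$ with $\phi(0)=0$, the relation $\tilde b=\tilde Ax_{LS}+\rho+g$ gives

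$$\phi(G)\tilde x_{LS}-x_{LS}=-(I-\phi(G))x_{LS}+\phi(G)(\tilde A^\top\tilde A)^\dagger\big(E^\top\rho+\tilde A^\top g\big). \tag{4.2}$$

**Theorem 4.2.** *Assume only that $\|E\|<\sigma/2$, and let $W$ be as in (2.1). For every $k\ge1$, the REK iterates satisfy*

$$\|\mathbb Ex_k-x_{LS}\|\le(1+\lambda k)(1-\lambda)^k\|x_{LS}\|+\mu W,\qquad \mu=\max\Big\{1,\Big(\frac{k\hat\sigma\|E\|}F\Big)^2\Big\}.$$

*Proof.* The first $r$ singular values of $\tilde A$ are at least $\hat\sigma$, and the others are at most $\|E\|<\hat\sigma$. In both cases, (4.1) shows that a nonzero singular value $\varsigma$ satisfies

$$\frac{\phi_k(\varsigma^2/F)}{\varsigma^2}\le\frac\mu{\hat\sigma^2},\qquad \frac{\phi_k(\varsigma^2/F)}{\varsigma}\le\frac\mu{\hat\sigma}.$$

So the last term of (4.2) has norm at most $\mu(\|E\|\|\rho\|/\hat\sigma^2+\|g\|/\hat\sigma)$.

The first term has norm at most $(1-\phi_k(\lambda))\|x_{LS}\|+\|Nx_{LS}\|$. For $x\in\mathcal N(A)$ we have $\hat\sigma\|\Pi x\|\le\|\tilde Ax\|=\|Ex\|$. As in Lemma 3.1, this gives $\|N-N_0\|\le\|E\|/\hat\sigma$, and so $\|Nx_{LS}\|\le\|E\|\|x_{LS}\|/\hat\sigma$.

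Adding these estimates and using $\|g\|\le\|f\|+\|E\|\|x_{LS}\|$ completes the proof. ∎

For $k\le F/(\hat\sigma\|E\|)$, the horizon is exactly the quantity $W$ of Theorem 2.1, although the ranks may differ. The bound is nonincreasing on this range. Gan and Wu [7, Section 7] asked for a bound on REK without an initial rise, and this provides one for $x_0=0$ and $\|E\|<\sigma/2$.

### 4.2. A lower bound for all averages of RK iterates

From here to the end of Section 5, we fix $A,b,E_1,f_1$ and take

$$E=\delta E_1,\qquad f=\delta f_1,\qquad \delta\to0.$$

The constants $c,C>0$ and those in $O(\cdot)$ may depend on the fixed data and on the partitions, but on nothing else. For random vectors, $O(\cdot)$ refers to $\|\cdot\|_{L^2}$. We use the condition

$$N_0E_1^\top\rho\ne0. \tag{4.3}$$

If $r<n$ and (1.1) is inconsistent, (4.3) holds for almost every $E_1$.

**Theorem 4.3.** *Assume (4.3), $r\ge2$ and $x_{LS}\ne0$. For all sufficiently small $\delta$, every finite convex combination $\bar x=\sum_j\omega_jx_j$ of RK iterates, with deterministic weights that may depend on $\delta$ and on the data, satisfies*

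$$\|\mathbb E\bar x-x_{LS}\|\ge c\,\delta\log(1/\delta).$$

*Proof.* The function $\psi=\sum_j\omega_j\psi_j$ is concave and nondecreasing on $[0,1]$, with $\psi(0)=0$ and $\psi\le1$. The bias $e=\mathbb E\bar x-x_{LS}$ is given by (4.2) with $\phi=\psi$.

Put $y=E^\top\rho+\tilde A^\top g\in\mathcal R(\tilde A^\top)$. Since $N=N_0+O(\delta)$ and $\|\tilde AN\|\le\|E\|$,

$$y=O(\delta),\qquad Ny=\delta N_0E_1^\top\rho+O(\delta^2).$$

Let $t_0=\|E\|^2/F$ and $\kappa=\sum_j\omega_j\min\{j,1/t_0\}$. We have $\psi_j(t_0)\ge1-e^{-jt_0}\ge\frac12\min\{jt_0,1\}$. By concavity, $\psi(t)/t\ge\kappa/2$ for $0<t\le t_0$. The eigenvalues of $G$ on $\mathcal R(N)$ are at most $t_0$, so

$$\|Ne\|\ge\frac\kappa{2F}\|Ny\|-\|Nx_{LS}\|\ge c\kappa\delta-C\delta. \tag{4.4}$$

Since $r\ge2$, there is a fixed $t_1<1$ with $\|G\|\le t_1$ for small $\delta$. Jensen's inequality, applied to the exponents $\min\{j,1/t_0\}$, gives

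$$1-\psi(t_1)=\sum_j\omega_j(1-t_1)^j\ge(1-t_1)^\kappa-(1-t_1)^{1/t_0}.$$

The last term is $O(\delta)$. Therefore

$$\|\Pi e\|\ge(1-\psi(t_1))\|\Pi x_{LS}\|-\|y\|/\hat\sigma^2\ge c(1-t_1)^\kappa-C\delta. \tag{4.5}$$

If $(1-t_1)^\kappa\ge\sqrt\delta$, the claim follows from (4.5). Otherwise $\kappa\ge c\log(1/\delta)$, and it follows from (4.4). ∎

*Remark 4.4.* The theorem covers every deterministic stopping index, tail averaging [6], and averaging over any number of independent runs. None of these matches the error $O(\delta)$ that a single REK run attains in Remark 3.5(b).

When $\rho=0$, the two upper bounds of Theorem 3.3 have the same form. In that case our results do not speak against the cheaper methods RK and RBK.

## 5. The admissible stopping indices for REK and RDBK

We now show that the term $\eta^3s^2$ in (3.11) describes the actual motion of the iterates. Assume that every row block of $A$ has full row rank and every column block of $A$ has full column rank. For REK this only says that $A$ has no zero row or column.

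Define the block diagonal matrices

$$H=\operatorname{diag}_\tau\big(p_\tau(\tilde A_\tau\tilde A_\tau^\top)^{-1}\big),\qquad J=\operatorname{diag}_\nu\big(p_\nu(\tilde A_\nu^\top\tilde A_\nu)^{-1}\big).$$

They are positive definite and smooth in $\delta$ near zero, and $G=\tilde A^\top H\tilde A$, $K=\tilde AJ\tilde A^\top$. Let $H_0$ and $J_0$ be their values at $\delta=0$, and put

$$\hat H=H_0-H_0A(A^\top H_0A)^\dagger A^\top H_0,\qquad \hat J=J_0-J_0A^\top(AJ_0A^\top)^\dagger AJ_0.$$

These matrices are positive semidefinite, with null spaces $\mathcal R(A)$ and $\mathcal R(A^\top)$. Finally, let

$$v=N_0E_1^\top\hat HE_1\hat JE_1^\top\rho.$$

For REK this reduces to $v=Z^\top ZZ^\top\rho/\|A\|_F^4$ with $Z=L_0E_1N_0$.

**Theorem 5.1.** *For all sufficiently small $\delta$ and all $1\le k\le\delta^{-2}$, the REK and RDBK iterates satisfy*

$$\big\|x_k-x_{LS}-\tfrac12k^2\delta^3v\big\|_{L^2}\le C\big(e^{-ck}+\delta+k\delta^2+k^3\delta^5\big). \tag{5.1}$$

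*Moreover, $v\ne0$ if and only if (4.3) holds.*

*Proof.* By the assumption on the blocks, $\lambda$ and $\chi$ have finite positive limits and $\theta=O(\delta)$. We can take $\eta=C\delta$ in (3.1). For $k\le\delta^{-2}$ we have $\Lambda=O(1+k\delta)$. Thus in (3.9), $a=O(1)$ and $h=O(\delta+k\delta^2)$, and (3.10) gives

$$\Pi e_k=O(e^{-ck}+\delta+k\delta^2).$$

It remains to expand $Ne_k$.

*Step 1: two matrix expansions.* Let $Y=H^{1/2}\tilde A$, so that $G=Y^\top Y$. Let $S$ project onto the orthogonal complement of the first $r$ left singular vectors of $Y$. Then $YN=SYN$.

Because of the gap after the $r$th singular value, $S=S_0+O(\delta)$, where $S_0$ projects onto $\mathcal R(H_0^{1/2}A)^\perp$. Hence $SH^{1/2}AN=(SH^{1/2}A)(N-N_0)=O(\delta^2)$, and

$$YN=\delta S_0H_0^{1/2}E_1N_0+O(\delta^2).$$

Note that $\hat H=H_0^{1/2}S_0H_0^{1/2}$. Multiplying by $H^{1/2}$ and transposing gives the first formula below. For the second, expand $J^{1/2}\tilde A^\top L$ in the same way and form its Gram matrix, which is $KL$:

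$$N\tilde A^\top H=\delta N_0E_1^\top\hat H+O(\delta^2),\qquad KL=\delta^2L_0E_1\hat JE_1^\top L_0+O(\delta^3). \tag{5.2}$$

*Step 2: the column iteration.* We have $Lz_j=(I-K)Lz_{j-1}+m_j$, where the $m_j=-L(Q_{\nu_j}-K)z_{j-1}$ are martingale differences. They satisfy

$$\mathbb E\|m_j\|^2\le(\theta+\eta)^2\,\mathbb E\|Q_{\nu_j}z_{j-1}\|^2.$$

By the Pythagorean theorem, $\sum_j\|Q_{\nu_j}z_{j-1}\|^2\le\|\tilde b\|^2$. Since martingale differences are orthogonal and $\|I-K\|\le1$, it follows that $Lz_j=(I-K)^jL\tilde b+O(\delta)$.

The vector $y_j$ in (3.8) is $O(1)$. Also $L\tilde A=O(\delta)$ and $L-L_0=O(\delta)$. Using (5.2) and the inequality $|1-(1-t)^j-jt|\le j^2t^2$, we get, for $j\le\delta^{-2}$,

$$L_0y_j=\big(I-(I-K)^j\big)L\tilde b+O(\delta)=j\delta^2L_0E_1\hat JE_1^\top\rho+O(\delta+j^2\delta^4).$$

Since $\hat HL_0=\hat H$, the first formula in (5.2) now gives

$$N\tilde A^\top Hy_j=j\delta^3v+O(\delta^2+j^2\delta^5). \tag{5.3}$$

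*Step 3: the row iteration.* Taking conditional expectations in (3.8) gives

$$Ne_j=(I-G)Ne_{j-1}+N\tilde A^\top Hy_j+m_j', \tag{5.4}$$

with martingale differences $m_j'$. Since $e_j-e_{j-1}\in\mathcal R(P_{\tau_j})$, we have $\mathbb E\|m_j'\|^2\le(\theta+\eta)^2\mathbb E\|e_j-e_{j-1}\|^2$.

Now $e_j-e_{j-1}=\xi_j-P_{\tau_j}e_{j-1}$ and $\|e_j\|^2=\|e_{j-1}\|^2-\|P_{\tau_j}e_{j-1}\|^2+\|\xi_j\|^2$. Summing over $j$ gives

$$\sum_{j\le k}\mathbb E\|e_j-e_{j-1}\|^2\le2\|e_0\|^2+4\sum_{j\le k}\mathbb E\|\xi_j\|^2=O(1+kh^2).$$

We solve (5.4) and estimate its three contributions.

- The initial value contributes $O(\delta)$.
- The martingale differences contribute $O(\delta+\delta\sqrt k\,h)=O(\delta+k\delta^2)$.
- For the drift, use $(I-G)^{k-j}N=N+O(k\delta^2)$ and (5.3). Its contribution is

$$\sum_{j=1}^k\big(j\delta^3v+O(\delta^2+k^2\delta^5)\big)=\tfrac12k^2\delta^3v+O(k\delta^2+k^3\delta^5).$$

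This proves (5.1).

*Step 4: the vector $v$.* Let $w=\hat JE_1^\top\rho\in\mathcal N(A)$. Condition (4.3) is equivalent to $w\ne0$, and $w=0$ implies $v=0$.

Conversely, suppose that $v=0$. Then $0=w^\top v=(E_1w)^\top\hat HE_1w$, so $E_1w\in\mathcal R(A)$. Hence $0=\rho^\top E_1w=(E_1^\top\rho)^\top\hat JE_1^\top\rho$, which forces $w=0$. ∎

**Corollary 5.2.** *Assume also (4.3). Let $k=k(\delta)\to\infty$ with $k\delta^2\to0$. Then the following hold for REK and RDBK.*

1. *$x_k\to x_{LS}$ in mean square if and only if $k\delta^{3/2}\to0$.*
2. *If $k\delta^{3/2}\to t<\infty$, then $x_k\to x_{LS}+\frac12t^2v$ in mean square.*
3. *If $k\ge C\log(1/\delta)$ with $C$ large enough, then $\|x_k-x_{LS}\|_{L^2}=O(\delta)$ if and only if $k=O(1/\delta)$.*

*For REK, the hypothesis $k\delta^2\to0$ can be dropped.*

*Proof.* Along a subsequence on which $k\delta$ is bounded, (5.1) shows that the error is $O(e^{-ck}+\delta)$. Along a subsequence on which $k\delta\to\infty$, the right-hand side of (5.1) is $o(k^2\delta^3)$. In that case $(x_k-x_{LS})/(k^2\delta^3)\to v/2\ne0$ in mean square. The three statements follow.

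For REK, $\|N\mathbb Ex_k\|$ is nondecreasing in $k$, because $\phi_k$ is. By (5.1), it tends to infinity at $k=\lceil\delta^{-7/4}\rceil$. So the error diverges for all larger stopping indices. ∎

*Remark 5.3.* The exponent $3/2$ comes from summing twice. The column step releases the residual into the equations at speed $\delta^2$. The row step moves in $\mathcal N(A)$ at a speed equal to $\delta$ times the amount released. The displacement after $k$ steps is therefore of order $k^2\delta^3$. The expected RK iterate meets the whole residual from the start, and its displacement is of order $k\delta$.

## 6. An example showing that the mean square bound is sharp

Let $0<\epsilon\le\gamma\le1/10$, and set

$$a_1=\begin{pmatrix}1\\\gamma\end{pmatrix},\qquad A=a_1a_1^\top,\qquad \tilde A=\begin{pmatrix}1&\gamma\\\gamma&\gamma^2+\epsilon\end{pmatrix},\qquad \tilde b=\begin{pmatrix}-\gamma\\1\end{pmatrix}.$$

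We consider two noiseless right-hand sides, $b=\tilde b$ and $b=\tilde b+\epsilon a_1$. Both satisfy the hypotheses of (3.11) with $\eta=2\epsilon$. In both cases $\sigma$, $F$, $\lambda$ and $\|b\|$ are all $\asymp1$.

The second column $a_2$ of $\tilde A$ has norm $\asymp\gamma$, and $\det\tilde A=\epsilon$. The tilt $\theta$ is the sine of the angle between $a_1$ and $a_2$, so

$$\theta=\frac\epsilon{\|a_1\|\|a_2\|}\asymp\frac\epsilon\gamma.$$

As $\gamma$ varies, $\theta$ takes every order of magnitude between $\eta$ and $1$.

**Theorem 6.1.** *For every $4\le k\le\epsilon^{-2}$, and for at least one of the two right-hand sides, the REK iterate satisfies*

$$\|x_k-x_{LS}\|_{L^2}\gtrsim\frac{\|b\|}\sigma\big(\eta+\eta\theta^2s+\eta^3s^2\big).$$

*Proof.* The two solutions are $0$ and $\epsilon a_1/\sigma$, and the iterates are the same in both cases. So the larger error is at least $\max\{\|x_k\|_{L^2},\,\epsilon\|a_1\|/(2\sigma)\}$. It suffices to show that $\|x_k\|_{L^2}\gtrsim\epsilon^3k^2$ and $\|x_k\|_{L^2}\gtrsim\epsilon\theta^2k$.

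*The first bound.* The matrix $\tilde A$ has eigenvalues $\varsigma_1\in[1,2]$ and $\varsigma_2=\epsilon/\varsigma_1$. Since $\|\tilde A\tilde b\|=\epsilon$, the component of $\tilde b$ along the second eigenvector has length at least $1/2$. Lemma 4.1, (4.1) and $k\le\epsilon^{-2}$ give

$$\|x_k\|_{L^2}\ge\|\mathbb Ex_k\|\ge\frac{\phi_k(\varsigma_2^2/F)}{2\varsigma_2}\gtrsim\epsilon^3k^2.$$

*The second bound.* Let $p=\|a_2\|^2/F$ be the probability of drawing the second row, or the second column. Then $p\le0.03$ and $p\theta^2\asymp\epsilon^2$. If $kp>1$, then $\epsilon\theta^2k\lesssim\epsilon^3k^2$, and the first bound suffices. So assume $kp\le1$.

For $j\ge1$ and $j+2\le l\le k-1$, consider the following event. During the first $k$ steps, the second column is drawn exactly at step $j$ and the second row exactly at step $l$. These $\binom{k-2}2$ events are disjoint, and each has probability $p^2(1-p)^{2k-2}\gtrsim p^2$.

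Fix one of them. Projecting a vector of $a_1^\perp$ onto $a_2^\perp$ and then back onto $a_1^\perp$ multiplies it by $1-\theta^2$. Since $\tilde b\perp a_1$, we have $z_i=(1-\theta^2)\tilde b$ for $j+1\le i\le k$. From step $j+1$ on, the row steps are therefore Kaczmarz steps for a system with solution $w=\theta^2\tilde A^{-1}\tilde b$.

The iterate $x_{l-1}$ is parallel to $a_1$ and satisfies the first equation of this system. Hence $w-x_{l-1}=N_0w$. Steps $l$ and $l+1$ multiply this difference by $1-\theta^2$, and later steps leave it unchanged. Thus $N_0x_k=\theta^2N_0w$.

Now $\tilde A^{-1}=\epsilon^{-1}\tilde b\tilde b^\top+\operatorname{diag}(1,0)$, and $\tilde b$ spans $\mathcal R(N_0)$. So on this event

$$\|x_k\|\ge\theta^4\,\frac{\tilde b^\top\tilde A^{-1}\tilde b}{\|\tilde b\|}\ge\frac{\theta^4}\epsilon.$$

Summing over the events gives $\|x_k\|_{L^2}\gtrsim kp\,\theta^4/\epsilon\asymp\epsilon\theta^2k$. ∎

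## 7. Concluding remarks

When noise raises the rank, the limit of a Kaczmarz-type method can be far from $x_{LS}$ even though its earlier iterates are close. With blocks of full rank, REK and RDBK reach the optimal accuracy $O(\delta)$ after $O(\log(1/\delta))$ steps. On generic rank-deficient inconsistent problems, they keep this accuracy for about $\delta^{-1}$ steps and lose the solution after about $\delta^{-3/2}$ steps. The column step, which was designed to remove inconsistency, thus also regularizes the rank. Averaging RK iterates cannot reproduce this accuracy.

Two questions remain open. We have not determined the best dependence of the RDBK bound on $\chi$. Also, our stopping indices are chosen in advance. A computable test that detects the start of the range (3.12) without knowledge of $\sigma$ would be useful.
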